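\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\Hm}{\mathbb{H}^m}
\DeclareMathOperator{\dv}{div}

\title{Small Eigenvalues in Hyperbolic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-discrete optimal transport on a closed hyperbolic manifold is solved by Newton's method, which inverts a weighted graph Laplacian attached to a hyperbolic power diagram.
The cells of the diagram can be arbitrarily large or thin, so this matrix need not approximate the Laplacian of the manifold.
In this paper, we show that its spectrum nevertheless obeys sharp bounds that do not depend on the target measure.
On a surface of genus $g$, at most $2g-2$ eigenvalues lie in $[0,1/4]$.
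On the universal cover $\Hm$, the optimal lower bound is $\min\{(m-1)^2/4,\,(m-1)/2\}$, which equals McKean's constant only for $m\le 3$.
In every dimension, each eigenvalue is at least a dimensional constant times the Laplace eigenvalue of the same index.
\end{abstract}

\section{Introduction}

Optimal transport (OT) from a continuous measure to finitely many points divides space into cells of prescribed volumes.
Ng and Gu \cite{NG} developed this theory on closed hyperbolic manifolds for the cost $\ln\cosh d$.
Their cells form a hyperbolic power diagram, whose height vector minimizes a convex energy $E$ and is computed by Newton's method.
They determine the Hessian of $E$ and show that its kernel consists of the constant vectors.
The remaining eigenvalues measure how much an error in the cell volumes is amplified in the heights.

Hyperbolic geometry places strong restrictions on the spectrum of the Laplace--Beltrami operator.
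On $\Hm$ the spectrum starts at $(m-1)^2/4$ \cite{McK}, and a closed surface of genus $g$ has at most $2g-2$ eigenvalues in $[0,1/4]$ \cite{OR}.
These facts cannot be transferred to the Hessian by approximation, since the target measure is arbitrary.
Monotonicity also fails: on every closed hyperbolic manifold, some target measure gives the Hessian a smaller spectral gap than the Laplacian (Section \ref{sec:sharp}).
This leads to the following question.

\begin{problem}[Spectrum of the Transport Hessian]
Let $M=\Hm/\Gamma$ be a closed hyperbolic manifold, $m\ge2$, with Laplace eigenvalues $0=\lambda_0<\lambda_1\le\cdots$.
Transport its volume optimally to $\nu=\sum_{i=1}^k\nu_i\delta_{p_i}$, where all $\nu_i>0$, and let $0=\mu_0<\mu_1\le\dots\le\mu_{k-1}$ be the eigenvalues of $\operatorname{diag}(\nu)^{-1}\operatorname{Hess}E$ at the solution.
How small can $\mu_j$ be, as the number, positions and masses of the points vary?
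\end{problem}

Our approach uses the fact that, along a geodesic, the slope of the transport potential solves a Riccati equation inside each cell.
At each wall it jumps, and the size of the jump is governed by the same quantity as the corresponding entry of the Hessian.

Our results are the following. They hold for every target measure.
\begin{itemize}
\item The Hessian, lifted to $\Hm$, is bounded below by
\[
\kappa_m=\min\Big\{\frac{(m-1)^2}{4},\ \frac{m-1}{2}\Big\},
\]
and this constant is optimal in every dimension (Theorem \ref{thm:bottom}).
\item On a closed orientable surface of genus $g$, we have $\mu_{2g-2}>1/4$. Both the index and the constant are optimal in every genus (Theorem \ref{thm:small}).
\item There is a constant $c_m>0$, depending only on the dimension, such that $\mu_j\ge c_m\lambda_j$ for all $j$ (Theorem \ref{thm:compare}).
\end{itemize}
Thus on a surface, apart from at most $2g-2$ modes, the inverse of the normalized Newton matrix has norm less than $4$, however the metric and the target degenerate.

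Section 2 fixes notation and states the results that we quote, and Section 3 discusses earlier work.
The lower bounds are proved in Section 4.
Section 5 contains the examples that establish sharpness, and Section 6 lists some open questions.

\section{Background}

\subsection{Optimal Transport}

We recall the setting of \cite[Section 4.2]{NG}, taking the Riemannian volume $\sigma$ as source measure.
We use the hyperboloid model, in which $\cosh d(x,y)=-\langle x,y\rangle_H$.
A function on $\Hm$ is called \emph{linear} if it is the restriction of a linear form.
Such a function satisfies $\ell''=\ell$ along geodesics, which always have unit speed.

\subsubsection{Power Diagrams}

Fix distinct sites $p_1,\dots,p_k\in M$ and a height vector $\varphi\in\mathbb R^k$.
Let $\mathcal X\subset\Hm$ be the set of all lifts of the sites.
Vectors in $\mathbb R^k$ are identified with $\Gamma$-invariant functions on $\mathcal X$.
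Put
\[
u_x=\ln\cosh d(x,\cdot)-\varphi_x,\qquad u=\min_{x\in\mathcal X}u_x,\qquad U_x=\{u=u_x\}.
\]
Since $e^{u_x}$ is linear, the cells $U_x$ are compact convex polyhedra, and along every geodesic
\begin{equation}\label{eq:riccati}
|u_x'|<1,\qquad u_x''=1-(u_x')^2 .
\end{equation}
Let $\omega_x=\sigma(U_x)$.
We always assume that $\varphi$ is \emph{admissible}, meaning that all $\omega_x>0$.
The optimal map to $\nu$ sends each cell to its site, for the heights with $\omega_i=\nu_i$.
These exist and are unique up to a common constant \cite[Theorem 4.3]{NG}.
Varying the target therefore amounts to varying the sites and the admissible heights.

\subsubsection{The Hessian}

A \emph{wall} is an intersection $U_x\cap U_{x'}$ of dimension $m-1$.
On a wall, the unit normal pointing out of $U_x$ is
\begin{equation}\label{eq:normal}
n=\frac{\nabla u_x-\nabla u_{x'}}{|\nabla u_x-\nabla u_{x'}|}.
\end{equation}
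The energy has gradient $\omega-\nu$. Its Hessian is the graph Laplacian with edge weights
\[
w_{xx'}=\int_{U_x\cap U_{x'}}\frac{d\sigma^{m-1}}{|\nabla u_x-\nabla u_{x'}|}.
\]
For a subgroup $G\subset\Gamma$ and a $G$-invariant function $v$ on $\mathcal X$ supported on finitely many orbits, define
\[
Q_G(v)=\sum_{\text{walls}/G}w_{xx'}(v_x-v_{x'})^2,\qquad \|v\|_G^2=\sum_{\mathcal X/G}\omega_xv_x^2 .
\]
We omit the subscript when $G=\Gamma$.
The $\mu_j$ are the eigenvalues of $Q$ relative to $\|\cdot\|^2$, and we set $\mu_j=\infty$ for $j\ge k$.
We write $f_v$ for the step function equal to $v_x$ on $U_x$, so that $\|v\|=\|f_v\|_{L^2(M)}$.

If the source has a positive continuous density $\varrho$, the weights and masses of a given diagram change by factors between $\min\varrho$ and $\max\varrho$.
All our eigenvalue bounds then hold with the extra factor $\min\varrho/\max\varrho$.

\subsection{Hyperbolic Geometry}

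\subsubsection{The Space of Geodesics}

Let $d\theta$ be the uniform probability measure on unit tangent spheres.
The Liouville measure $d\sigma\,d\theta$ factors as $d\gamma\,ds$, where $d\gamma$ is an invariant measure on oriented geodesics and $s$ is arc length.
For geodesics crossing a hypersurface at $y$ in direction $\theta$, Crofton's formula \cite{San} reads
\begin{equation}\label{eq:crofton}
d\gamma=|\langle\theta,n\rangle|\,d\sigma^{m-1}(y)\,d\theta .
\end{equation}

\subsubsection{Subgroups of Surface Groups}\label{sec:fuchsian}

Let $M$ be an orientable surface and let $G\subset\Gamma$ be finitely generated and not cyclic; the trivial group counts as cyclic.
We use three standard facts \cite[Chapters 5 and 10]{Bea}.
The limit set $\Lambda$ of $G$ is infinite.
The pairs of fixed points of nontrivial elements of $G$ are dense in $\Lambda\times\Lambda$.
Finally, if $O$ is the interior of the convex hull of $\Lambda$, then $O/G$ is the interior of a compact surface with geodesic, possibly empty, boundary.
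By Gauss--Bonnet, its area is a positive integer multiple of $2\pi$.

\subsubsection{The Laplace Spectrum}

We take the Laplacian $\Delta$ to be nonnegative.
By Cheng's comparison theorem \cite{Che}, if $M$ contains $j+1$ points at mutual distances at least $r$, then
\begin{equation}\label{eq:cheng}
\lambda_j\le C_m\max\{1,r^{-2}\}.
\end{equation}
For every $g\ge2$ and $\eta>0$, there are surfaces of genus $g$ with $\lambda_{2g-3}<\eta$, and surfaces of genus $g$ with $\lambda_{2g-2}<1/4+\eta$ \cite[Section 8.1]{Bus}.

\section{Related Work}

\subsection{Optimal Transportation}

The variational principle of \cite{NG} extends the Euclidean one of Gu, Luo, Sun and Yau \cite{GLSY}.
It builds on Fillastre's Fuchsian convex bodies \cite{Fil} and on Bertrand's solution of the curvature prescription problem \cite{Ber}.

Earlier lower bounds for the Hessian are mainly concerned with its first nonzero eigenvalue.
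Kitagawa, M\'erigot and Thibert \cite{KMT} obtain one that depends on the smallest cell mass.
Bounds uniform over targets in a fixed compact set were proved for convex Euclidean domains by M\'erigot, Delalande and Chazal \cite{MDC} and by Delalande and M\'erigot \cite{DM}.
The resulting stability theory was extended to the quadratic cost on Riemannian manifolds by Kitagawa, Letrouit and M\'erigot \cite{KLM}, who glue local estimates and obtain constants that depend on the manifold.
See \cite{HZ} for metric measure spaces and \cite{LM} for the connection with Poincar\'e inequalities.
For the hyperbolic cost, we know of no earlier sharp constant, topological bound, or comparison that is uniform in the manifold.

In Section \ref{sec:compare} we sum jumps along segments, a device from finite volume analysis \cite{EGH} that was applied to OT in \cite{MDC}.
A Crofton-type formula is also used in \cite{KLM}.
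The approximation in Proposition \ref{prop:tiling} adapts Dudley's construction for convex bodies \cite{Dud}.

\subsection{Hyperbolic Geometry}

The smooth models for our first two theorems are due to McKean \cite{McK} and to Otal and Rosas \cite{OR}.
The latter proof builds on a Borsuk--Ulam argument of S\'evennec \cite{Sev}, and was extended to arbitrary smooth metrics by Ballmann, Matthiesen and Mondal \cite{BMM}.
Section \ref{sec:small} is a discrete version of their topological argument.
For a general operator, that argument yields a threshold that depends on the operator.
The new ingredient is Theorem \ref{thm:bottom}, which shows that the threshold is at least $1/4$ for every power diagram.
Its proof is a ground state substitution of Picone type, as used for Hardy inequalities \cite{FS}, with a vector field built from the transport potential.

\section{The Spectrum of the Hessian}

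\subsection{The Bottom of the Spectrum}

Fix an ideal point, and let $V$ be the unit vector field tangent to the geodesics issuing from it.
Then $\dv V=m-1$.
Put $a=2$ if $m=2$ and $a=1$ if $m\ge3$, and define
\[
z_x=a+\langle V,\nabla u_x\rangle .
\]
By \eqref{eq:riccati}, $z_x$ is positive.

\begin{proposition}\label{prop:div}
For every $x\in\mathcal X$, we have $\dv(V/z_x)\ge\kappa_m$ on $\Hm$.
\end{proposition}

\begin{proof}
Write $t=\langle V,\nabla u_x\rangle\in(-1,1)$.
The flow lines of $V$ are geodesics, so $Vt=1-t^2$ by \eqref{eq:riccati}. Hence
\[
\dv\frac{V}{z_x}=\frac{m-1}{a+t}-\frac{1-t^2}{(a+t)^2}=
\begin{cases}
\dfrac14+\dfrac{3t^2}{4(2+t)^2}, & m=2,\\[3mm]
\dfrac{m-1}{2}+\dfrac{(m-3)(1-t)}{2(1+t)}, & m\ge3 .
\end{cases}
\]
In both cases the first term is $\kappa_m$ and the second is nonnegative.
\end{proof}

The field $V/z_x$ changes from one cell to the next.
We now show that the Hessian controls the resulting flux through the walls.

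\begin{theorem}\label{thm:bottom}
Let $G\subset\Gamma$ be trivial or infinite cyclic.
Let $v\ne0$ be a $G$-invariant function on $\mathcal X$ supported on finitely many orbits. Then
\[
Q_G(v)>\kappa_m\|v\|_G^2 .
\]
\end{theorem}

\begin{proof}
Choose the ideal point to be fixed by $G$, so that $V$ is $G$-invariant.
Apply the divergence theorem to $v_x^2V/z_x$ on $U_x$ and sum over $\mathcal X/G$.
Each orbit of walls occurs once from each side, so Proposition \ref{prop:div} gives
\[
\kappa_m\|v\|_G^2\le\sum_{\text{walls}/G}\int_{U_x\cap U_{x'}}\langle V,n\rangle\Big(\frac{v_x^2}{z_x}-\frac{v_{x'}^2}{z_{x'}}\Big)d\sigma^{m-1}.
\]
By \eqref{eq:normal}, we have $\langle V,n\rangle=(z_x-z_{x'})/|\nabla u_x-\nabla u_{x'}|$.
The identity
\[
(z_x-z_{x'})\Big(\frac{v_x^2}{z_x}-\frac{v_{x'}^2}{z_{x'}}\Big)=(v_x-v_{x'})^2-z_xz_{x'}\Big(\frac{v_x}{z_x}-\frac{v_{x'}}{z_{x'}}\Big)^2
\]
then shows that the sum is at most $Q_G(v)$.
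Since $\mathcal X/G$ is infinite and any two cells are joined by a chain of walls, some wall has $v_x\ne0=v_{x'}$.
On that wall the last square is positive, so the inequality is strict.
\end{proof}

The constant has a meaning in convex geometry.
In \cite{NG}, the numbers $e^{\varphi_i}$ are the support numbers of a $\Gamma$-convex polyhedron with radial function $\rho^*=e^{-u}$.

\begin{corollary}\label{cor:convex}
Let $0<p\le\kappa_m$. Let $\varphi(s)$ be a path of admissible heights along which every $e^{p\varphi_i(s)}$ is affine.
Suppose that the cells whose heights vary stay inside an embedded open ball of $M$.
Then $\int_M\ln\rho^*\,d\sigma$ is a convex function of $s$.
\end{corollary}

\begin{proof}
As a function of $\varphi$, the integral has gradient $\omega$ and Hessian $Q$.
Since $\ddot\varphi_i=-p\dot\varphi_i^2$, its second derivative in $s$ is $Q(\dot\varphi)-p\|\dot\varphi\|^2$.
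Apply Theorem \ref{thm:bottom}, with $G$ trivial, to the restriction of $\dot\varphi$ to the cells in one lift of the ball.
\end{proof}

The case $p=1$, in which the support numbers themselves are interpolated, is included when $m\ge3$.

\subsection{Small Eigenvalues on Surfaces}\label{sec:small}

In this section, $M$ is an orientable surface of genus $g$.
We attach an open subsurface to each set of sites, and then count eigenvalues by means of the areas of these subsurfaces.

Let $\mathcal T$ be the graph with vertex set $\mathcal X$ and one edge for each wall.
Embed it equivariantly in $\mathbb H^2$ by joining an interior point of each cell to the midpoints of its walls.
For $A\subset\{1,\dots,k\}$, let $\mathcal T_A$ be the subgraph induced by the lifts of the sites in $A$.
If $S$ is a component of $\mathcal T_A$ with stabilizer $\Gamma_S$, then $S/\Gamma_S$ is a finite graph, so $\Gamma_S$ is finitely generated.
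We call $S$ \emph{large} if $\Gamma_S$ is not cyclic.
In that case, let $\Lambda_S$ be the limit set of $\Gamma_S$, and let $O_S$ be the interior of its convex hull.
Define $O(A)\subset M$ as the projection of the union of the $O_S$ over all large components of $\mathcal T_A$.

\begin{proposition}\label{prop:cores}
The sets $O(A)$ have the following properties.
\begin{enumerate}
\item If $A\subset A'$, then $O(A)\subset O(A')$.
\item If $A\cap A'=\varnothing$, then $O(A)\cap O(A')=\varnothing$.
\item The area of $O(A)$ is an integer multiple of $2\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $A\subset A'$, each component $S$ of $\mathcal T_A$ lies in a component $S'$ of $\mathcal T_{A'}$, and $\Gamma_S\subset\Gamma_{S'}$. This proves (1).

We claim that $O_S\cap O_{S'}=\varnothing$ whenever $S$ and $S'$ are disjoint large components, of the same or of different subgraphs.
First, no pair of points of $\Lambda_S$ strictly separates a pair of points of $\Lambda_{S'}$ on the ideal circle.
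Otherwise, by density, we could take these pairs to be the fixed points of some $\gamma\in\Gamma_S$ and $\gamma'\in\Gamma_{S'}$.
Join a vertex of $S$ to its image under $\gamma$ by a path in $S$.
The translates of this path under powers of $\gamma$ form a path in $S$ between the fixed points of $\gamma$.
It must meet the analogous path in $S'$, a contradiction.

It follows that $O_{S'}$ misses every geodesic with both endpoints in $\Lambda_S$.
By Carath\'eodory's theorem in the Klein model, each point of $O_S$ lies in a closed ideal triangle with vertices in $\Lambda_S$.
If such a point belonged to $O_{S'}$, the connected set $O_{S'}$ would lie inside that triangle.
This is impossible because $\Lambda_{S'}$ is infinite, and the claim follows.

The claim gives (2). Since $\gamma O_S=O_{\gamma S}$, it also shows that $O(A)$ is the disjoint union of the surfaces $O_S/\Gamma_S$, one for each orbit of large components.
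This gives (3), by Section \ref{sec:fuchsian}.
\end{proof}

\begin{proposition}\label{prop:nodal}
Let $v\in\mathbb R^k\setminus\{0\}$ satisfy $Q(v)\le\frac14\|v\|^2$, and put $A^\pm=\{i:\pm v_i>0\}$.
Then $O(A^+)\cup O(A^-)\ne\varnothing$.
\end{proposition}

\begin{proof}
Let $S$ run over representatives of the $\Gamma$-orbits of components of $\mathcal T_{A^+}$ and $\mathcal T_{A^-}$.
Let $v^S$ equal $v$ on $S$ and $0$ elsewhere.
On an edge $xx'$ leaving $S$ we have $v_xv_{x'}\le0$, and hence $(v_x-v_{x'})^2\ge v_x^2+v_{x'}^2$. Therefore
\[
Q(v)\ge\sum_SQ_{\Gamma_S}(v^S),\qquad \|v\|^2=\sum_S\|v^S\|_{\Gamma_S}^2 .
\]
If no $S$ were large, Theorem \ref{thm:bottom} would give $Q(v)>\frac14\|v\|^2$.
\end{proof}

We can now prove the main theorem for surfaces.

\begin{theorem}\label{thm:small}
Let $M$ be a closed orientable hyperbolic surface of genus $g$.
For every target measure, at most $2g-2$ of the eigenvalues $\mu_j$ lie in $[0,1/4]$. That is, $\mu_{2g-2}>1/4$.
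\end{theorem}

\begin{proof}
We construct an odd continuous map $\mathbb R^k\to\mathbb R^{2g-2}$ that has no nontrivial zero on the span of the small eigenvectors.

Step 1: Fix a total order on the finitely many sets $O(A)$, where sets that differ by a null set are identified.
For disjoint $A^+,A^-$, put
\[
N=\frac{\sigma(O(A^+))+\sigma(O(A^-))}{2\pi}.
\]
Since $\sigma(M)=2\pi(2g-2)$, Proposition \ref{prop:cores} gives $N\in\{0,1,\dots,2g-2\}$.
If $N=0$, set $\mathbf e(A^+,A^-)=0$.
If $N\ge1$, the disjoint sets $O(A^\pm)$ are not both null, so one of them precedes the other.
Let $\mathbf e(A^+,A^-)$ be the $N$-th basis vector of $\mathbb R^{2g-2}$ if $O(A^+)$ comes first, and its negative otherwise.
Exchanging $A^+$ and $A^-$ reverses the sign of $\mathbf e$.

Step 2: For $v\in\mathbb R^k$ and $s\ge0$, let $A_s^\pm=\{i:\pm v_i>s\}$, and define
\[
\Psi(v)=\int_0^\infty\mathbf e(A_s^+,A_s^-)\,ds .
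\]
The map $\Psi$ is odd.
It is continuous, because the integrands for $v$ and $v'$ differ on a set of measure at most $\sum_i|v_i-v_i'|$.

Step 3: The sets $O(A_s^\pm)$ decrease with $s$.
If two values of $s$ give the same $N$, they therefore give the same two sets up to null sets, and hence the same vector $\mathbf e$.
So no coordinate of the integrand changes sign.
Let $\mathcal E$ be the span of the eigenvectors with eigenvalue at most $1/4$.
For $v\in\mathcal E\setminus\{0\}$, Proposition \ref{prop:nodal} shows that $N\ge1$ for all small $s$. Thus $\Psi(v)\ne0$.
The Borsuk--Ulam theorem now gives $\dim\mathcal E\le2g-2$.
\end{proof}

\subsection{Comparison with the Laplace Spectrum}\label{sec:compare}

We return to arbitrary dimension, and treat low and high eigenvalues separately.

Fix $v\in\mathbb R^k$ and write $f=f_v$.
Let $q$ be the $\Gamma$-invariant measure on the walls given by
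\[
dq=\frac{(v_x-v_{x'})^2}{|\nabla u_x-\nabla u_{x'}|}\,d\sigma^{m-1}.
\]
Its total mass on $M$ is $Q(v)$.
Almost every geodesic $\gamma$ meets the cell boundaries only transversally, at relative interior points of walls.
At such a crossing time $s$, the slope of $u\circ\gamma$ drops by
\[
\alpha_s=|\nabla u_x-\nabla u_{x'}|\,|\langle\dot\gamma,n\rangle|>0 .
\]
Let $\beta_s$ be the jump of $f\circ\gamma$ there.
The cosine in $\alpha_s$ cancels the one in \eqref{eq:crofton}. On the set of crossings we therefore have
\begin{equation}\label{eq:cancel}
\frac{\beta_s^2}{\alpha_s}\,d\gamma=dq\,d\theta .
\end{equation}

\subsubsection{Low Eigenvalues}

\begin{proposition}\label{prop:low}
For every $j$, we have $\mu_j\ge\frac15\big(1-e^{-\lambda_j/m}\big)$.
\end{proposition}

\begin{proof}
By \eqref{eq:riccati}, the slope of $u\circ\gamma$ stays in $(-1,1)$ and grows at rate at most $1$ between crossings.
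Hence $\sum_{0<s<L}\alpha_s\le L+2$, and the Cauchy--Schwarz inequality gives
\[
\big(f(\gamma(L))-f(\gamma(0))\big)^2\le(L+2)\sum_{0<s<L}\frac{\beta_s^2}{\alpha_s}.
\]
Integrate over $\dot\gamma(0)$ in the unit tangent bundle of $M$.
Each crossing is counted during a time interval of length $L$, so by \eqref{eq:cancel},
\begin{equation}\label{eq:sphere}
\int_M\int\big(f(\exp_yL\theta)-f(y)\big)^2\,d\theta\,d\sigma(y)\le L(L+2)\,Q(v).
\end{equation}

Now let $L$ be random, distributed as the distance from the pole under the heat kernel of $\Hm$ at time $\tau$.
Using $L\coth L\le1+L$ and $2L\le1+L^2$, we get
\[
\frac{d}{d\tau}\mathbb E L^2=\mathbb E\big[2+2(m-1)L\coth L\big]\le m\,(3+\mathbb E L^2).
\]
At $\tau=1/m$ this gives $\mathbb EL^2\le3(e-1)$, and so $\mathbb E[L(L+2)]<10$.
The expectation of the left side of \eqref{eq:sphere} is $2\langle(1-e^{-\Delta/m})f,f\rangle$. Thus
\[
Q(v)\ge\tfrac15\big\langle(1-e^{-\Delta/m})f_v,f_v\big\rangle .
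\]
Since $v\mapsto f_v$ is an isometric embedding into $L^2(M)$, the min-max principle completes the proof.
\end{proof}

\subsubsection{High Eigenvalues}

Put $h=e^{u/2}$.
We first prove a Poincar\'e inequality on convex sets where $h$ is almost linear, and then tile $M$ by few such sets.

\begin{proposition}\label{prop:poincare}
Let $K\subset\Hm$ be a compact convex set with nonempty interior and diameter at most $D$.
Suppose that $h\le\ell\le(1+\varepsilon)h$ on $K$ for some linear function $\ell$.
If $\int_Kf\,d\sigma=0$, then
\[
\int_Kf^2\,d\sigma\le C(m,D)\,\varepsilon\,q(\operatorname{int}K).
\]
\end{proposition}

\begin{proof}
Consider a generic chord of $K$, parametrized by $[0,T]$.
Between crossings, $h''=h\,(\frac12-\frac14u'^2)\le h\le\ell=\ell''$.
At a crossing, $h'$ drops by $h\alpha_s/2$.
Thus $\chi=\ell-h\ge0$ satisfies $\chi''\ge\frac12\sum_s h(s)\alpha_s\delta_s$ on $(0,T)$.
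Integrating against $s(T-s)$ gives
\[
\frac12\sum_s h(s)\,\alpha_s\,s(T-s)\le T\big(\chi(0)+\chi(T)\big)\le\varepsilon T\big(h(0)+h(T)\big).
\]
Since $\ln h$ is $\frac12$-Lipschitz, we obtain $\sum_s\alpha_s\,s(T-s)\le4e^{D/2}\varepsilon T$.

The jump at $s$ contributes to $f(s_1)-f(s_2)$ a function whose norm in $L^2([0,T]^2)$ is $|\beta_s|\sqrt{2s(T-s)}$.
By the triangle and Cauchy--Schwarz inequalities,
\[
\int_0^T\!\!\int_0^T\big(f(s_1)-f(s_2)\big)^2ds_1\,ds_2\le8e^{D/2}\varepsilon T\sum_s\frac{\beta_s^2}{\alpha_s}.
\]
In polar coordinates, the measure $d\sigma\,d\sigma$ on pairs of points is a constant multiple of $\sinh^{m-1}|s_1-s_2|\,ds_1\,ds_2\,d\gamma$.
On the chord, this density is at most $CT^{m-1}$.
Using \eqref{eq:cancel}, we find
\[
2\sigma(K)\int_Kf^2\,d\sigma=\iint_{K\times K}\big(f(y)-f(y')\big)^2\,d\sigma\,d\sigma
\le C\varepsilon\int_{\operatorname{int}K}\int T(y,\theta)^m\,d\theta\,dq(y),
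\]
where $T(y,\theta)$ is the length of the chord through $y$ in direction $\theta$.
Polar coordinates at $y$ give $\int T(y,\theta)^m\,d\theta\le C\sigma(K)$, and the result follows.
\end{proof}

\begin{proposition}\label{prop:tiling}
Suppose that $M$ is covered by $j$ closed balls of radius $r\le1$.
Then $\Hm$ has a locally finite $\Gamma$-invariant tiling by convex polyhedra of diameter at most $C$, which fall into at most $j$ orbits.
On each tile, some linear function $\ell$ satisfies $h\le\ell\le(1+Cr^2)h$.
Here $C$ is an absolute constant.
\end{proposition}

\begin{proof}
Step 1: For $z\in\Hm$, let $\Theta_z=\frac12u-\cosh d(\cdot,z)$.
By \eqref{eq:riccati}, $\Theta_z''\le-\frac12$ along geodesics, in the sense of distributions.
So $\Theta_z$ has a unique maximum point $Y(z)$, and
\begin{equation}\label{eq:concave}
\Theta_z(Y(z))-\Theta_z(y)\ge\tfrac14d(y,Y(z))^2 .
\end{equation}
The map $Y$ is equivariant. It is also onto.
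Indeed, given $y\in U_x$, choose $z$ such that $\cosh d(\cdot,z)$ and $\frac12u_x$ have the same gradient at $y$.
Then $y$ maximizes the concave function $\frac12u_x-\cosh d(\cdot,z)$, which lies above $\Theta_z$ and touches it at $y$.

Step 2: Fix $z$, put $y_0=Y(z)$, and let $\zeta$ be the gradient of $\cosh d(\cdot,z)$ at $y_0$.
By maximality, $2\zeta$ is a convex combination of the gradients $\nabla u_x(y_0)$ with $y_0\in U_x$.
In particular, $\sinh d(z,y_0)=|\zeta|<\frac12$.
Write $y=\exp_{y_0}(s\theta)$ with $s\ge0$ and $|\theta|=1$, and define the linear function
\[
\ell_z(y)=h(y_0)\langle y,\zeta-y_0\rangle_H=h(y_0)\big(\cosh s+\langle\zeta,\theta\rangle\sinh s\big).
\]
Taking the same convex combination of the functions $e^{u_x}$ gives
\[
h(y)^2\le h(y_0)^2\big(\cosh s+2\langle\zeta,\theta\rangle\sinh s\big).
\]
Multiply the right side by $\cosh s\ge1$ and complete the square. This shows that $h\le\ell_z$.
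We also have
\begin{equation}\label{eq:growth}
\ell_z(y)\ge\tfrac14h(y_0)e^{s}\ge\tfrac14h(y)e^{s/2}.
\end{equation}

Step 3: Let $Z\subset\Hm$ consist of the lifts of the $j$ centers.
Given $y=Y(z')$, choose $z\in Z$ with $d(z,z')\le r$, and keep the notation of Step 2. Then
\[
\big[\Theta_z(y_0)-\Theta_z(y)\big]+\big[\Theta_{z'}(y)-\Theta_{z'}(y_0)\big]=\langle y_0-y,z-z'\rangle_H\le Csr,
\]
because all four points lie within distance $2$ of $z$.
By \eqref{eq:concave}, each bracket is at least $s^2/4$.
Hence $s\le Cr$, and the first bracket is at most $Cr^2$.
The convexity of $\cosh d(\cdot,z)$ now gives
\[
\ln h(y)\ge\ln h(y_0)+s\langle\zeta,\theta\rangle-Cr^2 .
\]
Since $(\ln\ell_z)''\le1$ along geodesics, we also have $\ln\ell_z(y)\le\ln h(y_0)+s\langle\zeta,\theta\rangle+s^2/2$. Therefore
\[
h\le\inf_{z\in Z}\ell_z\le(1+Cr^2)h\quad\text{on }\Hm .
\]
By \eqref{eq:growth}, the infimum is a locally finite minimum, and $\ell_z$ attains it only within a bounded distance of $z$.
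The sets on which the distinct functions $\ell_z$ attain it are convex polyhedra.
Those with nonempty interior form the required tiling.
\end{proof}

Combining the two ranges gives the comparison theorem.

\begin{theorem}\label{thm:compare}
For every $m\ge2$ there is $c_m>0$ such that $\mu_j\ge c_m\lambda_j$ for every closed hyperbolic $m$-manifold, every target measure and every $j$.
\end{theorem}

\begin{proof}
Let $j\ge1$. Choose $j+1$ points of $M$ successively, each as far as possible from the preceding ones.
Let $r$ be the distance from the last point to the set of the others.
The mutual distances are at least $r$, so \eqref{eq:cheng} holds.
Moreover, the closed balls of radius $r$ about the first $j$ points cover $M$.

If $r>1$, then $\lambda_j\le C_m$, and Proposition \ref{prop:low} gives the claim.
If $r\le1$, take one tile from each orbit in Proposition \ref{prop:tiling}.
A compact tile has trivial stabilizer, so the interiors of these tiles project injectively onto disjoint subsets of $M$, whose union has full measure.
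Requiring $f_v$ to have mean zero on each of them imposes at most $j$ linear conditions on $v$.
Under these conditions, Proposition \ref{prop:poincare} gives $\|v\|^2\le Cr^2Q(v)$, with $C$ depending only on $m$.
Hence $\mu_j\ge(Cr^2)^{-1}\ge c_m\lambda_j$.
\end{proof}

\section{Examples}

\subsection{Fine Diagrams}

We first approximate a smooth transport map by power diagrams.
The computation is the usual consistency argument for finite volume schemes \cite{EGH}.

\begin{proposition}\label{prop:fine}
Let $\psi\in C^\infty(M)$ satisfy $|\nabla\psi|<1$ and $B=I-\nabla^2\psi-\nabla\psi\otimes\nabla\psi>0$.
There are admissible diagrams indexed by $\varepsilon\to0$, with marked points $y_x\in U_x$, such that for every $F\in C^\infty(M)$ the vectors $v_x=F(y_x)$ satisfy
\[
Q(v)\to\int_M\langle B^{-1}\nabla F,\nabla F\rangle\,d\sigma,\qquad\|v\|^2\to\int_MF^2\,d\sigma .
\]
The same holds on $\Hm$, with $G$ trivial, for smooth compactly supported $F$.
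\end{proposition}

\begin{proof}
Put $P(y)=e^{\psi(y)}(\nabla\psi(y)-y)$. Then $dP=-e^\psi B$.
The linear function $\ell_y=\langle\cdot,P(y)\rangle_H$ is tangent to $e^\psi$ at $y$.
Since $-P(y)$ is future time-like, $\ell_y=e^{u_x}$ for a unique site $x$ and height $\varphi_x$.
Along geodesics from $y$, the difference $\chi=\ell_y-e^\psi$ satisfies $\chi''-\chi=e^\psi\langle B\dot\gamma,\dot\gamma\rangle$, with zero initial data.
It therefore lies between two positive constant multiples of $\cosh d(\cdot,y)-1$.

Let $y=y_x$ run over the lifts of a maximal $\varepsilon$-separated subset of $M$.
By the last estimate, $y_x$ is an interior point of $U_x$, and $U_x$ lies within distance $O(\varepsilon)$ of $y_x$.
In particular, the sites are distinct and the heights are admissible.
There are $O(\varepsilon^{-m})$ cells in $M$. Since they are convex, the walls have total area $O(\varepsilon^{-1})$.

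At a point $y$ of a wall, put $\xi=\exp_y^{-1}y_{x'}-\exp_y^{-1}y_x$, so that $|\xi|$ is comparable to $\varepsilon$. Then
\[
\nabla u_x-\nabla u_{x'}=B\xi+O(\varepsilon^2),\qquad v_{x'}-v_x=\langle\nabla F,\xi\rangle+O(\varepsilon^2).
\]
With $J=B^{-1}\nabla F$, it follows that $(v_{x'}-v_x)/|\nabla u_x-\nabla u_{x'}|=\langle J,n\rangle+O(\varepsilon)$. Hence
\[
Q(v)=\sum_{\text{walls}/\Gamma}\int(v_{x'}-v_x)\langle J,n\rangle\,d\sigma^{m-1}+O(\varepsilon)=-\int_M f_v\dv J\,d\sigma+O(\varepsilon).
\]
Since $f_v\to F$ uniformly, both limits follow. The proof on $\Hm$ is the same.
\end{proof}

\subsection{Sharpness and Discussion}\label{sec:sharp}

\subsubsection{Surfaces}

Take $\psi=0$ in Proposition \ref{prop:fine}. The min-max principle gives $\limsup_{\varepsilon\to0}\mu_j\le\lambda_j$ for every $j$.
On the surfaces from \cite{Bus} quoted in Section 2, we obtain diagrams with $\mu_{2g-3}<\eta$, and diagrams with $\mu_{2g-2}<1/4+\eta$.
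So neither the index nor the constant in Theorem \ref{thm:small} can be improved.

\subsubsection{The Constant $\kappa_m$}

The spectrum of $\Hm$ starts at $(m-1)^2/4$.
By Proposition \ref{prop:fine} with $\psi=0$, the constant in Theorem \ref{thm:bottom} cannot exceed this value.

The second term in $\kappa_m$ comes from a single large cell.
Given $R>0$, use residual finiteness to choose $M$ with injectivity radius greater than $3R$.
Take as sites a point $o$ and a finite $\varepsilon$-dense subset of the sphere of radius $2R$ about $o$, all with height zero.
As $\varepsilon\to0$, the convex cell $U_o$ converges to the ball of radius $R$.
Each point of its boundary is then close to the midpoint between $o$ and the neighboring site $x$, so $|\nabla u_o-\nabla u_x|\to2\tanh R$ uniformly.
The Rayleigh quotient of the indicator function of $o$ tends to
\[
\frac{\sinh^{m-1}R}{2\tanh R\int_0^R\sinh^{m-1}s\,ds},
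\]
which tends to $(m-1)/2$ as $R\to\infty$.
Thus $\kappa_m$ is optimal for every $m$, and McKean's constant fails for power diagrams when $m\ge4$.

Both families of examples fit into embedded balls of suitable manifolds.
The range of $p$ in Corollary \ref{cor:convex} is therefore optimal too. In particular, the case $p=1$ fails for $m=2$.

\subsubsection{A Gap Below That of the Laplacian}

Let $M$ be any closed hyperbolic manifold, and let $F$ be an eigenfunction for $\lambda_1$.
The function $\psi=|\nabla F|^2-\lambda_1F^2$ is negative at a maximum of $F$ and nonnegative at a zero of $F$, so it is not constant.
Let $B_s$ be the tensor associated with $s\psi$.
Since $\dv(\nabla F\otimes\nabla F)=\frac12\nabla\psi$, we have
\[
\frac{d}{ds}\Big|_{s=0}\int_M\langle B_s^{-1}\nabla F,\nabla F\rangle\,d\sigma=\int_M\nabla^2\psi(\nabla F,\nabla F)\,d\sigma=-\frac12\int_M|\nabla\psi|^2\,d\sigma<0 .
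\]
Apply Proposition \ref{prop:fine} to $s\psi$ for a small $s>0$, and test on the span of $1$ and $F$.
This produces a diagram with $\mu_1<\lambda_1$.
Hence there is no manifold on which Theorem \ref{thm:compare} holds with constant $1$, although the threshold $1/4$ in Theorem \ref{thm:small} is preserved exactly.

\section{Conclusion}

We have bounded the spectrum of the hyperbolic transport Hessian from below, independently of the target measure.
The bounds of McKean and of Otal and Rosas hold without loss for every power diagram on a surface.
McKean's bound persists in dimension three, and from dimension four onward it is replaced by $(m-1)/2$.
The whole spectrum dominates that of the Laplacian up to a dimensional factor.

The following questions remain open:
\begin{itemize}
\item Find the best constant $c_m$ in Theorem \ref{thm:compare}. Our proof does not attempt to optimize it.
\item Find the sharp form of Theorem \ref{thm:bottom} for cones over other divisible convex domains.
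\item Use the bound $2g-2$ to design a Newton solver whose running time is controlled as the surface degenerates.
\end{itemize}

\end{document}
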